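\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dbf}{\mathbf{d}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ru}{R^*_{\mathrm u}}

\begin{document}

\title{Order-Optimal Uncoded Placement and the Gain of Coded Placement in Heterogeneous Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The receivers of a video caching network differ in their storage, their preferences, and the quality at which they watch each file. Hassanzadeh, Tulino, Llorca and Erkip gave upper bounds on the delivery rate of such a network, without a converse. We study their model, with independent requests, large files, and arbitrary cache sizes, demand distributions and version lengths. We propose a scheme with uncoded placement whose expected rate is the value of a polynomial-size linear program. At the same cache sizes, this rate is within a factor of $24$ of that of every scheme with uncoded placement, whereas the earlier bound can exceed it by a factor linear in the number $K$ of receivers. For $0<\epsilon\le1$, with caches larger by a factor $1+\epsilon$, the scheme is within a factor $O(1/\epsilon)$ of every scheme, including those with coded placement. Some enlargement is necessary: in certain networks, coded placement beats all uncoded placements of the same size by a factor of order $\log K$. For Gaussian files and an expected-rate budget, we also determine the rate-distortion-memory trade-off up to constant factors in rate, memory and distortion.
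\end{abstract}

\begin{IEEEkeywords}
Caching networks, coded multicast, uncoded placement, coded placement, order-optimality, successive refinement
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Content stored at the receivers of a broadcast network lets one coded transmission serve several different requests \cite{mn14,mn15}. This gain is well understood when all receivers and all files are alike. The best rate for caches that hold plain file bits, which is known as uncoded placement, has been determined exactly \cite{wan20,yma18}. Storing coded bits improves it by at most a factor of about two \cite{yma19}.

Video delivery is far from this symmetric case. Devices have different amounts of memory, and their owners prefer different titles. With scalable coding, two receivers that ask for the same title may also need different numbers of its layers. Hassanzadeh, Tulino, Llorca and Erkip \cite{htle} introduced a model with all three features. They proposed Random Fractional caching with Greedy Constrained Coloring (RF-GCC), bounded its per-demand and expected rates in \cite[Theorems 1 and 2]{htle}, and used these bounds to reduce the distortion of Gaussian files. They did not determine how far the bounds are from the optimum.

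In this paper, we replace these bounds by one that comes with a converse. For uncoded placement, the class to which RF-GCC belongs, we find the optimal expected rate of the whole model within a universal constant. There is no additive gap, and the cache sizes are the same on both sides of the comparison. The latter point matters here. If a receiver can almost store everything it is likely to request, a small increase in its memory can reduce the rate by an arbitrarily large factor. A guarantee that scales the caches therefore does not determine the order of the rate of a given network.

\subsection{Related Work}
Most optimality results allow one kind of heterogeneity at a time. Nonuniform popularity, common to all receivers, is treated in \cite{nm17,ji17,zlw18}, and a multi-level popularity model in \cite{hkd17}. In particular, \cite{zlw18} obtains a constant factor, up to a small additive term, for any common popularity with equal files and caches. Gap results for the worst-case rate are given in \cite{zlww15,zlw19} for unequal files and in \cite{wltl15} for unequal caches. Lossy reconstruction is studied in \cite{timo18,yg18,izy18}. The works \cite{dy17,wang19,dd23} combine several kinds of heterogeneity and optimize the parameters of a given family of schemes.

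Less is known when preferences depend on the receiver. Chang, Peleato and Wang \cite{cpw22} allow arbitrary file sizes, cache sizes and receiver-dependent popularities, and solve the case of two receivers and two files exactly. Brunero and Elia \cite{be22a} find the worst-case rate under uncoded placement within a factor of two, for equal groups of receivers that share some files and have others to themselves. They also show that caching only what one may request can lose an unbounded factor \cite{be22b}. We know of no published constant-factor result for arbitrary receiver-dependent popularities and arbitrarily many receivers, even with equal file lengths. In the special cases above, the known constants can be better than ours.

We use several established tools. The multicast step of our scheme is that of Maddah-Ali and Niesen \cite{mn15}, and serving groups of content separately goes back to \cite{nm17,hkd17}. The converse for uncoded placement starts from the acyclic index coding bound \cite{bbjk11}, which was brought to caching in \cite{wan20,yma18}. The general converse combines many broadcasts as in \cite{mn14}, and adds up popularity levels by a telescoping argument modeled on the sliding-window argument of \cite{hkd17}. Its Gaussian version uses noisy copies of the sources, following \cite{oz80,tmd09}.

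\subsection{Contributions}
All results assume that the receivers request independently and that the file size tends to infinity.
\begin{enumerate}
\item In Sec.~\ref{sec:scheme}, we propose the \emph{Class-Pooled Coded Multicast (CP-CM)} scheme. Its placement is uncoded, and its expected rate is the value $\Phi$ of a polynomial-size linear program (Theorem~\ref{thm:ach}).

\item Our main result, Theorem~\ref{thm:uncoded}, shows that every scheme with uncoded placement and the same caches has expected rate at least $\Phi/24$, whatever its delivery. The proof turns a dual solution of the program into a random list of receivers for the acyclic bound.

\item We show that CP-CM, with caches enlarged by a factor $1+\epsilon$, is within a factor $21(1+\epsilon)^2/\epsilon$ of every scheme (Theorem~\ref{thm:coded}). Both converses extend to the worst-case rate.

\item In Sec.~\ref{sec:gauss}, we consider Gaussian files under an expected-rate budget. We show that successive refinement followed by CP-CM is optimal among all codes up to constant factors in rate, memory and distortion (Theorem~\ref{thm:gauss}).

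\item In Sec.~\ref{sec:examples}, we give networks where $\Phi\le4$ while the bound of \cite[Theorem 2]{htle} is at least $0.3K$. We also give networks where coded placement beats every uncoded placement by a factor of order $\log K$ (Theorem~\ref{thm:sep}). Hence Theorem~\ref{thm:uncoded} cannot be extended to coded placement with any constant.
\end{enumerate}

\section{System Model and Problem Statement}\label{sec:model}
\subsection{Source Model}
We use the model of \cite[Sec. V]{htle} and write $[N]=\{1,\dots,N\}$. The library consists of $N$ independent strings of uniform bits, and there are $K$ receivers. For given numbers $\Omega_{k,n}\ge0$, \emph{version} $k$ of file $n$ is the prefix of $\lfloor\Omega_{k,n}F\rfloor$ bits, where $F\to\infty$.

The distinct values among $0,\Omega_{1,n},\dots,\Omega_{K,n}$ cut file $n$ into at most $K$ \emph{layers}. For a layer $b$, let $n(b)$ be its file, let $\ell_b>0$ be its normalized length, and let $\Uc_b$ be the set of receivers whose version contains it. Within a file, the sets $\Uc_b$ shrink from lower to higher layers.

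\subsection{Cache-Aided Content Distribution Model}
Let $\Mbf=(M_1,\dots,M_K)$ be the cache sizes. A scheme has two phases.
\begin{itemize}
\item[(i)] \emph{Caching Phase:} Receiver $k$ stores a function $Z_k$ of the library, of at most $M_kF$ bits. The placement is \emph{uncoded} if each $Z_k$ consists of the library bits in a prescribed set of positions.

\item[(ii)] \emph{Delivery Phase:} Receiver $k$ requests file $d_k$, drawn from $\qbf_k=(q_{k,1},\dots,q_{k,N})$ independently of the other requests and of the library. The demand $\dbf=(d_1,\dots,d_K)$ is revealed to everyone. The sender broadcasts a function $Y_\dbf$ of the library, using a prefix-free code that may depend on $\dbf$. Receiver $k$ must recover version $k$ of file $d_k$ from $(Z_k,Y_\dbf)$, with an error probability that vanishes as $F\to\infty$ for every $\dbf$.
\end{itemize}
The rate $R_\dbf$ is the expected length of $Y_\dbf$ divided by $F$. A scheme may use shared randomness that is independent of the library and the demand, as RF-GCC does. In the converses we condition on this randomness without showing it in the notation.

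\begin{definition}
$R^*(\Mbf)$ is the infimum of $\limsup_{F\to\infty}\E[R_\dbf]$ over all schemes. $\Ru(\Mbf)$ is the same infimum over schemes with uncoded placement and arbitrary delivery.
\end{definition}

\section{Class-Pooled Coded Multicast (CP-CM) Scheme}\label{sec:scheme}
\subsection{Scheme Description}\label{subsec:desc}
Let $J=\max\{1,\lceil\log_3N\rceil\}$. The library is divided into classes $0,1,\dots,J$, and layer $b$ contributes $z_{b,i}F$ bits to class $i$. A higher class costs less rate to multicast and more memory to receive.
\begin{itemize}
\item[(i)] \emph{Caching Phase:} For each $i\in[J]$ and each file $n$, receiver $k$ stores up to $x_{k,n,i}F$ class-$i$ bits of its version. It also reserves a \emph{width} $u_{k,i}$, which takes $3^iu_{k,i}F$ bits of memory. For $i<J$, this memory holds pieces of the whole class, including content that the receiver never requests. For $i=J$, it holds up to $u_{k,J}F$ further class-$J$ bits of each of the receiver's $N$ versions.

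\item[(ii)] \emph{Delivery Phase:} Class $0$ is broadcast in full. For $1\le i<J$, the sender transmits a coded message whose length is at most $3^{-i}$ times the size of class $i$. From it, receiver $k$ extracts up to $u_{k,i}F$ bits of its request. The class-$i$ bits that receiver $k$ still lacks, at most $y_{k,d_k,i}F$ for each $i\in[J]$, are sent uncoded.
\end{itemize}
Put $c_i=3^{-i}$ for $0\le i<J$ and $c_J=0$. We choose the parameters by the linear program
\begin{subequations}\label{eq:lp}
\begin{align}
\Phi(\Mbf)=\min_{z,x,y,u\ge0}\quad&\sum_{i=0}^Jc_i\sum_bz_{b,i}+\sum_{k,n}q_{k,n}\sum_{i=1}^Jy_{k,n,i}\label{eq:obj}\\
\text{s.t.}\quad&\sum_{i=0}^Jz_{b,i}=\ell_b\qquad\forall b,\\
&\sum_{b:\,n(b)=n,\;k\in\Uc_b}z_{b,i}\le x_{k,n,i}+y_{k,n,i}+u_{k,i}\qquad\forall k,n,\ \forall i\in[J],\label{eq:cover}\\
&\sum_{i=1}^J\Big(3^iu_{k,i}+\sum_nx_{k,n,i}\Big)\le M_k\qquad\forall k.\label{eq:mem}
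\end{align}
\end{subequations}
It has $O(KNJ)$ variables and constraints.

\subsection{Achievable Rate and Order-Optimality}
The statements below hold for all $K$, $N$, $\{\Omega_{k,n}\}$, $\{\qbf_k\}$ and $\Mbf$. The first takes the place of \cite[Theorems 1 and 2]{htle}.

\begin{theorem}\label{thm:ach}
For any feasible point of \eqref{eq:lp}, CP-CM has uncoded placement, makes no errors, and satisfies
\[
\limsup_{F\to\infty}R_\dbf\le\sum_{i=0}^Jc_i\sum_bz_{b,i}+\sum_{k=1}^K\sum_{i=1}^Jy_{k,d_k,i}
\]
for every demand $\dbf$. In particular, $\Ru(\Mbf)\le\Phi(\Mbf)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

Our main result is a matching converse at the same cache sizes.

\begin{theorem}\label{thm:uncoded}
The optimal expected rate under uncoded placement satisfies
\[
\frac1{24}\,\Phi(\Mbf)\le\Ru(\Mbf)\le\Phi(\Mbf).
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:dual} and~\ref{app:uncoded}.
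\end{proof}

Against coded placement, any fixed relative increase of the caches gives a constant factor.

\begin{theorem}\label{thm:coded}
For every $\epsilon>0$,
\[
\Phi\big((1+\epsilon)\Mbf\big)\le\frac{21(1+\epsilon)^2}{\epsilon}\,R^*(\Mbf).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:coded}.
\end{proof}

\subsection{The Worst-Case Rate}
The criterion used in \cite{yg18} is $\max_\dbf R_\dbf$. Let $\Phi^{\mathrm w}(\Mbf)$ be the value of \eqref{eq:lp} when the last term of \eqref{eq:obj} is replaced by $\sum_k\max_n\sum_iy_{k,n,i}$. This is again a polynomial-size linear program.

\begin{corollary}\label{cor:peak}
Theorems~\ref{thm:uncoded} and~\ref{thm:coded} hold for the optimal worst-case rates, with $\Phi^{\mathrm w}$ in place of $\Phi$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:ach} shows that $\Phi^{\mathrm w}$ is achievable. The constraints of \eqref{eq:lp} do not involve $\{\qbf_k\}$, and the objective is affine in $\{\qbf_k\}$ and in the variables separately. By the minimax theorem, $\Phi^{\mathrm w}=\max_{\{\qbf_k\}}\Phi$. Apply each converse to a maximizing $\{\qbf_k\}$, and use $\max_\dbf R_\dbf\ge\E[R_\dbf]$.
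\end{proof}

\section{Rate-Distortion-Memory Trade-off with CP-CM}\label{sec:gauss}
In this section, the files are independent, and file $n$ is a vector $W_n$ of $F$ i.i.d. $\mathcal N(0,\sigma_n^2)$ samples. Caches and broadcasts are arbitrary finite descriptions of the library. They need not be layered, and the quality seen by a receiver may depend on the entire demand.

Let $\bar D^*(R,\Mbf)$ be the infimum of the asymptotic mean squared error per sample, averaged over receivers and demands, subject to $\limsup_F\E[R_\dbf]\le R$. The budget is thus imposed on average, as in the relaxed problem of \cite[Sec. VI-C]{htle}. Writing $\Phi_\Omega$ to show the dependence on the version lengths, define
\[
D_\Phi(R,\Mbf)=\inf\Big\{\frac1K\sum_{k,n}q_{k,n}\,\sigma_n^2\,2^{-2\Omega_{k,n}}:\ \Omega_{k,n}\ge0,\ \Phi_\Omega(\Mbf)\le R\Big\}.
\]

\begin{theorem}\label{thm:gauss}
For every $\epsilon>0$ and $0<\gamma<1$,
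\[
\gamma\,D_\Phi\Big(\frac{21(1+\epsilon)^2}{\epsilon(1-\gamma)^2}\,R,\ \frac{1+\epsilon}{1-\gamma}\,\Mbf\Big)\le\bar D^*(R,\Mbf)\le D_\Phi(R,\Mbf).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\section{Comparisons}\label{sec:examples}
\subsection{Comparison with the RF-GCC Bound}
RF-GCC has uncoded placement, so by Theorem~\ref{thm:uncoded} its expected rate is never below $\Phi/24$. In the other direction, its rate bound can exceed $\Phi$ by a factor of order $K$.

Let $m\ge2$, $K=2\cdot3^m$, $N=3^m+1$, and $\Omega_{k,n}=1$ for all $k,n$. Half of the receivers have no cache and always request file $N$. The others have $M_k=3^{m-1}$ and request uniformly among the first $3^m$ files. Put file $N$ in class $0$ and all other files in class $m-1$. Set $u_{k,m-1}=1$ at the receivers with a cache. At the other receivers set $y_{k,n,m-1}=1$ for $n<N$, which costs nothing. This gives $\Phi\le1+3=4$.

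For unit version lengths, the bound of \cite[Theorem 2]{htle} is the smaller of
\[
\E\sum_{\emptyset\ne\mathcal K\subseteq[K]}\max_{k\in\mathcal K}\pi_{d_k}(\mathcal K\setminus\{k\})
\qquad\text{and}\qquad
\sum_n\Prob(n\text{ is requested})\big(1-\min_kp^c_{k,n}\big).
\]
Here $p^c_{k,n}$ is the probability that receiver $k$ caches a given packet of file $n$, and $\pi_n(\Sc)$ is the probability that exactly the receivers in $\Sc$ cache it. For each cacheless receiver $k$, the sets $\mathcal K$ whose only cacheless member is $k$ contribute at least $1$ to the first expression. That expression is therefore at least $K/2$. The second is at least $(1-e^{-1})K/2$, since $\min_kp^c_{k,n}=0$. Hence the bound is at least $0.3K$ for all caching distributions.

\subsection{Comparison with Coded Placement}
In homogeneous networks, coded placement gains at most a constant factor \cite{yma19}. This is no longer true in the present model.

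\begin{theorem}\label{thm:sep}
For every integer $L\ge1$ there is a network with $K<16^L$ receivers, in which $\Omega_{k,n}$ does not depend on $k$, such that
\[
R^*(\Mbf)\le1\qquad\text{and}\qquad\Ru\big((1+\epsilon)\Mbf\big)\ge\frac L{432}\quad\text{for all }0\le\epsilon\le\frac{8^{-L}}6 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

\begin{remark}
With $\epsilon=0$, the gain of coded placement exceeds $(\log_2K)/1728$. The theorem also shows that the factor in Theorem~\ref{thm:coded} must grow at least as $\log(1/\epsilon)$ when $\epsilon\to0$, even if CP-CM is replaced by any other scheme with uncoded placement.
\end{remark}

\section{Conclusion}
For independent requests with arbitrary distributions, cache sizes and version lengths, one linear program gives the optimal rate under uncoded placement within a factor of $24$. Coded placement can be better by an unbounded factor, but a fixed relative increase of the caches reduces its advantage to a constant.

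We have not optimized the constants, and three questions remain open here. The first is whether $\log K$ is the largest order of the gain of coded placement. The second is where the best factor in Theorem~\ref{thm:coded} lies between $\log(1/\epsilon)$ and $1/\epsilon$. The third is whether Theorem~\ref{thm:gauss} has an analogue when the rate budget must hold for each demand.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
Fix $\delta>0$. Pad each part of size $z_{b,i}F$ to a whole number of packets of $\delta F$ bits, and round all $x_{k,n,i}$ and $u_{k,i}$ up to multiples of $\delta$.

Consider a class $1\le i<J$ with $P$ packets. Receiver $k$ simulates $u_{k,i}/\delta$ virtual receivers, each with room for $3^i$ packets. Let $\mathcal V$ be the set of all virtual receivers of the class. If $P\le3^i$, each of them stores the whole class, and no message is needed.

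Otherwise we apply the scheme of \cite{mn15} with $p=3^i/P$. Split every packet into pieces indexed by the sets $\Sc\subseteq\mathcal V$, of relative sizes $p^{|\Sc|}(1-p)^{|\mathcal V|-|\Sc|}$. Piece $\Sc$ is stored by the members of $\Sc$, so each virtual receiver stores the equivalent of $pP=3^i$ packets. In the delivery phase, each virtual receiver asks for one packet. For every nonempty $\Sc$, the sender transmits the XOR, over $s\in\Sc$, of piece $\Sc\setminus\{s\}$ of the packet wanted by $s$. Each $s\in\Sc$ knows all terms but its own, so every virtual receiver obtains its packet. The total length in packets is
\[
\sum_{\Sc\ne\emptyset}p^{|\Sc|-1}(1-p)^{|\mathcal V|-|\Sc|+1}\le\frac1p=3^{-i}P .
\]
In class $J$, the reserved memory suffices for the placement of Sec.~\ref{subsec:desc}, because $3^J\ge N$.

Thus, in every class $i\ge1$, receiver $k$ obtains $(x_{k,d_k,i}+u_{k,i})F$ bits of its request, or all its class-$i$ bits if there are fewer. By \eqref{eq:cover}, at most $(y_{k,d_k,i}+O(\delta))F$ bits remain, and they are sent uncoded. By \eqref{eq:mem}, the caches overflow by $O(\delta F)+o(F)$ bits, including the rounding of pieces to whole bits. Remove the excess bits from the caches and append them to every broadcast. Letting $\delta\to0$ slowly as $F\to\infty$ completes the proof. \hfill$\square$

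\section{A Balanced Dual Solution}\label{app:dual}
Program \eqref{eq:lp} is feasible and bounded. By duality, $\Phi(\Mbf)$ is the maximum of $\sum_b\ell_bv_b-\sum_k\lambda_kM_k$ over real $v_b$ and nonnegative $\lambda_k$, $a_{k,n,i}$ such that, for all $b,k,n$ and $i\in[J]$,
\begin{equation}\label{eq:dual}
\begin{gathered}
v_b\le1,\qquad v_b\le c_i+\sum_{k\in\Uc_b}a_{k,n(b),i},\\
a_{k,n,i}\le\min\{\lambda_k,q_{k,n}\},\qquad\sum_na_{k,n,i}\le3^i\lambda_k .
\end{gathered}
\end{equation}
These constraints bound the sum of $a_{k,n,i}$ over files. Because the versions of a file are nested, we can pass to increments whose sum over receivers is bounded as well.

\begin{lemma}\label{lem:dual}
There are numbers $\lambda_k,v_b\in[0,1]$, with $v_b$ nonincreasing from lower to higher layers of each file, such that $\Phi(\Mbf)=\sum_b\ell_bv_b-\sum_k\lambda_kM_k$. Moreover, there are numbers $\alpha_{k,n,i}\ge0$, $i\ge1$, with partial sums $A_{k,n,i}=\sum_{h=1}^i\alpha_{k,n,h}$ and $A_{k,n,0}=0$, such that
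\begin{align}
A_{k,n,i}&\le\min\{\lambda_k,q_{k,n}\},\label{eq:a}\\
\sum_n\alpha_{k,n,i}&\le3^i\lambda_k,\label{eq:b}\\
\sum_k\alpha_{k,n,i}&\le2\cdot3^{-i},\label{eq:c}\\
\sum_{k\in\Uc_b}A_{k,n(b),i}&\ge v_b-3^{-i}\qquad(i\ge0).\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
Take an optimal solution of \eqref{eq:dual}. Since $\sum_na_{k,n,i}\le1$, we may replace $\lambda_k$ by $\min\{\lambda_k,1\}$. We may also raise each $v_b$ to the least of its upper bounds. Then $v_b\in[0,1]$, and $v_b$ is monotone within a file because the sets $\Uc_b$ are nested. Put $a_{k,n,i}=a_{k,n,J}$ for $i>J$. For all $i\ge1$, the second line of \eqref{eq:dual} now holds, and $\sum_{k\in\Uc_b}a_{k,n(b),i}\ge v_b-3^{-i}$.

Fix $n$, and define $\alpha_{k,n,i}$ by induction on $i$. Start with a budget of $2\cdot3^{-i}$, and visit the receivers in order of decreasing $\Omega_{k,n}$. Let $\alpha_{k,n,i}$ be the smaller of $(a_{k,n,i}-A_{k,n,i-1})^+$ and the remaining budget, and deduct it from the budget. Then \eqref{eq:c} holds. Also $\alpha_{k,n,i}\le a_{k,n,i}$ and $A_{k,n,i}\le\max_{h\le i}a_{k,n,h}$, which give \eqref{eq:b} and \eqref{eq:a}.

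Inequality \eqref{eq:d} holds for $i=0$ since $v_b\le1$. Let $i\ge1$ and let $b$ be a layer of file $n$. The receivers in $\Uc_b$ are visited first. If they exhaust the budget, then by induction the left side of \eqref{eq:d} is at least $v_b-3^{1-i}+2\cdot3^{-i}=v_b-3^{-i}$. If they do not, then $A_{k,n,i}\ge a_{k,n,i}$ for all $k\in\Uc_b$, and \eqref{eq:d} follows again.
\end{proof}

\section{Proof of Theorem~\ref{thm:uncoded}}\label{app:uncoded}
The upper bound is Theorem~\ref{thm:ach}. For the lower bound, fix a scheme with uncoded placement and take the numbers given by Lemma~\ref{lem:dual}.

\subsection{The acyclic bound}
Given a demand $\dbf$ and a list $k_1,\dots,k_r$ of receivers, call a library bit \emph{counted at step $s$} if it lies in the version requested by $k_s$ and is cached by none of $k_1,\dots,k_s$. Let $\mathcal C$ be the set of bits counted at some step.

Every bit in the cache of $k_s$ is either outside $\mathcal C$ or counted at a step before $s$. A decoder that knows $Y_\dbf$ and the bits outside $\mathcal C$ can therefore run the decoders of $k_1,k_2,\dots$ in turn and recover all of $\mathcal C$. By Fano's inequality,
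\begin{equation}\label{eq:acyclic}
R_\dbf F\ge|\mathcal C|-o(F).
\end{equation}

\subsection{A random list of receivers}
Let $\eta=1/9$. Independently for each $k$, draw $d_k\sim\qbf_k$ together with a \emph{rank} $\tau_k\in\{1,2,\dots\}\cup\{\infty\}$ such that
\[
\Prob(d_k=n,\ \tau_k=i)=\eta\,\alpha_{k,n,i}\qquad(i<\infty).
\]
This is possible by \eqref{eq:a}. Call $k$ \emph{active} if $\tau_k<\infty$. By \eqref{eq:a}, this has probability at most $\eta$, and it requires $\lambda_k>0$. Order the active receivers by increasing rank, and break ties by independent uniform labels $\xi_k\in[0,1]$, smaller labels first.

For $1\le i'\le i$, put
\[
h(i',i)=\Big\lfloor\frac{i'+i-1}2\Big\rfloor\in\{0,\dots,i-1\}.
\]
For each pair of active receivers in which $j$ precedes $k$, toss an independent coin, and say that $j$ \emph{yields} to $k$ with probability
\[
A_{j,d_k,h(\tau_j,\tau_k)}/\lambda_j .
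\]
This is at most $1$ by \eqref{eq:a}. The list consists of the active receivers that yield to nobody, in the above order. Informally, $j$ leaves the list when the dual solution predicts that it caches a later request.

\subsection{The probability that a bit is counted}
Fix a bit in layer $b$ of file $n$, and let $\Tc$ be the set of receivers that cache it. We claim that
\begin{equation}\label{eq:claim}
\Prob(\text{the bit is counted})\ge\frac\Delta{24},\qquad\text{where }\Delta=v_b-\sum_{j\in\Tc}\lambda_j .
\end{equation}
We may assume $0<\Delta\le1$. For $h\ge0$, define
\[
G_h=\sum_{k\in\Uc_b\setminus\Tc}A_{k,n,h},\qquad\theta_h=\sum_{j\in\Tc}(\lambda_j-A_{j,n,h})\ge0 .
\]
By \eqref{eq:d}, $G_h\ge\Delta-3^{-h}+\theta_h$, and so $\lim_hG_h\ge\Delta$. Choose numbers $\beta_{k,i}\in[0,\alpha_{k,n,i}]$, for $k\in\Uc_b\setminus\Tc$ and $i\ge1$, with total $\Delta$, by filling the ranks $i=1,2,\dots$ in this order. If $\beta_{k,i}>0$, then $G_h<\Delta$ for all $h<i$, and hence
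\begin{equation}\label{eq:theta}
\theta_h\le3^{-h}\qquad(0\le h<i).
\end{equation}
Mark a receiver $k\in\Uc_b\setminus\Tc$ with $(d_k,\tau_k)=(n,i)$ as a \emph{candidate}, independently with probability $\beta_{k,i}/\alpha_{k,n,i}$. The expected number of candidates is $\eta\Delta$.

Condition on $k$ being a candidate with rank $i$ and label $\xi$. Say that a receiver $j\ne k$ \emph{spoils} $k$ if one of the following occurs:
\begin{enumerate}
\item $j$ is a candidate;
\item $j$ is active, follows $k$, and $k$ yields to $j$;
\item $j\in\Tc$ is active, precedes $k$, and does not yield to $k$.
\end{enumerate}
If nobody spoils $k$, then $k$ is on the list and no member of $\Tc$ is listed before it, so the bit is counted. We bound the expected number of spoilers of each kind.

For the first kind, it is at most $\eta\Delta\le\eta$.

For the second kind, consider receivers of rank $i+m$, $m\ge0$, and put $h=h(i,i+m)=i+\lfloor(m-1)/2\rfloor$. By \eqref{eq:b}, $\sum_{n'}A_{k,n',h}\le\frac32\,3^h\lambda_k$. Together with \eqref{eq:c}, this bounds their contribution by
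\[
\eta\sum_{n'}\frac{A_{k,n',h}}{\lambda_k}\sum_j\alpha_{j,n',i+m}\le\eta\cdot\frac32\,3^h\cdot2\cdot3^{-i-m}=\eta\,3^{-\lfloor m/2\rfloor}.
\]
For $m=0$, the tie-breaking gives a further factor $1-\xi$. The sum over $m$ is at most $\eta(3-\xi)$.

For the third kind, consider receivers of rank $i-m$, $0\le m<i$, and put $h=h(i-m,i)=i-m+\lfloor(m-1)/2\rfloor<i$. By \eqref{eq:b}, $\Prob(\tau_j=i-m)\le\eta3^{i-m}\lambda_j$. By \eqref{eq:theta}, their contribution is at most
\[
\eta\,3^{i-m}\sum_{j\in\Tc}(\lambda_j-A_{j,n,h})\le\eta\,3^{i-m-h}=\eta\,3^{-\lfloor(m-1)/2\rfloor}.
\]
For $m=0$, there is a further factor $\xi$. The sum over $m$ is at most $\eta(3+3\xi)$.

Let $p_j$ be the conditional probability that $j$ spoils $k$. We have shown that $\sum_jp_j\le\eta(7+2\xi)$. Also $p_j\le\eta$, since a spoiler is active. Whether $j$ spoils $k$ depends only on the variables of $j$ and on the coin of the pair $\{j,k\}$, so these events are conditionally independent. By concavity of $\log(1-p)$ on $[0,\eta]$, the probability that nobody spoils $k$ is
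\[
\prod_{j\ne k}(1-p_j)\ge(1-\eta)^{\sum_jp_j/\eta}\ge(1-\eta)^{7+2\xi}.
\]
By Jensen's inequality, its average over $\xi$ is at least $(1-\eta)^8$.

An unspoiled candidate is the only candidate, so the events that $k$ is an unspoiled candidate are disjoint for different $k$. The bit is therefore counted with probability at least $\eta(1-\eta)^8\Delta$. Since $9^9/8^8<24$, this proves \eqref{eq:claim}.

\subsection{Summing over the bits}
Receiver $j$ belongs to $\Tc$ for at most $M_jF$ bits. Summing \eqref{eq:claim} over the bits of all layers gives
\[
24\,\E|\mathcal C|\ge F\Big(\sum_b\ell_bv_b-\sum_j\lambda_jM_j\Big)-O(1)=F\,\Phi(\Mbf)-O(1).
\]
The demand in our experiment has the distribution prescribed by the model. Averaging \eqref{eq:acyclic} and letting $F\to\infty$ gives $\Ru(\Mbf)\ge\Phi(\Mbf)/24$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:coded}}\label{app:coded}
We state the main step so that it also covers Gaussian files. Call a set $\Sc$ of layers a \emph{past} of layer $b$ if its members from file $n(b)$ are exactly the layers below $b$.

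\begin{lemma}\label{lem:general}
Let $\lambda_k$, $v_b$, $\alpha_{k,n,i}$ be given by Lemma~\ref{lem:dual} for any vector of cache sizes. Consider a scheme with cache sizes $\Mbf$ and $\E[R_\dbf]=R$. Let $X_b$ be random variables jointly distributed with the library, and let $e_k(\dbf)\ge0$ be numbers. Suppose that
\begin{equation}\label{eq:decode}
I(X_b;Z_k,Y_\dbf\mid X_\Sc)\ge\big(1-e_k(\dbf)\big)\ell_bF
\end{equation}
whenever $\dbf$ has positive probability, $k\in\Uc_b$, $d_k=n(b)$, and $\Sc$ is a past of $b$. Suppose also that $\E[e_k(\dbf)\mid d_k=n]\le\gamma$ whenever $q_{k,n}>0$. Then, for every $t>1$,
\begin{equation}\label{eq:general}
\sum_k\lambda_kM_k+14\,tR\ge\Big(1-\gamma-\frac3{2t}\Big)\sum_b\ell_bv_b .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the right side is positive. Discard the layers with $v_b=0$, which are the top layers of their files. Order the other layers by nonincreasing $v_b$, keeping the layers of each file in their natural order. Let $X_{<b}$ denote the variables of the layers before $b$. These layers form a past of $b$.

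Let $i(b)$ be the least $i\ge1$ with $3^iv_b\ge t$. Then $i(b)$ is nondecreasing along the order, and $t\le3^{i(b)}v_b\le3t$. Put $i^*=\max_bi(b)$ and $s_i=2\cdot3^i$.

\emph{Step 1: a stationary sequence of demands.}
For a receiver with $\lambda_k>0$, let $P_k=\lceil1/\lambda_k\rceil$ and $w_k=\lambda_kP_k\in[1,2]$. Consider the matrix $(\alpha_{k,n,i}/\lambda_k)_{n\in[N],\,i\in[i^*]}$. By \eqref{eq:a} and \eqref{eq:b}, its row sums are at most $1$, its $i$th column sum is at most $3^i$, and its total is at most $P_k$. These are network flow constraints with integer capacities. By flow integrality, the matrix is the mean of a random zero-one matrix that obeys the same constraints.

A \emph{session} of receiver $k$ is obtained from such a random matrix. List the files whose row contains a one, in order of increasing column, and pad the list with blanks to length $P_k$. The column is the \emph{rank} of the file in the session. File $n$ has rank at most $i$ with probability $A_{k,n,i}/\lambda_k$. In that case it is among the first $3+\dots+3^i\le s_i$ entries.

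Concatenate independent sessions along $\mathbb Z$, with an offset uniform modulo $P_k$. At any given time, the entry is $n$ with probability $A_{k,n,i^*}/w_k\le q_{k,n}$. Fill the blanks independently, with probabilities proportional to $q_{k,n}-A_{k,n,i^*}/w_k$. Each entry then has distribution $\qbf_k$. If $\lambda_k=0$, use i.i.d. requests and no sessions.

Do this independently for all receivers, and independently of the library and the $X_b$. We obtain a stationary process of sessions and demands $\dbf(j)$, $j\in\mathbb Z$, in which each $\dbf(j)$ has the prescribed distribution. For an interval $B$, write $Y_B=(Y_{\dbf(j)})_{j\in B}$. Below, information quantities are computed for a fixed realization of this process, and $\E$ averages over the realization.

\emph{Step 2: the broadcasts.}
Put $\zeta_b=I(X_b;Y_{[0,2s_{i(b)})}\mid X_{<b})$. Let $\phi_i(m)$ be the expected entropy of $Y_{[0,m)}$ given all $X_b$ with $i(b)<i$. By the chain rule,
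\[
\sum_{b:\,i(b)=i}\E\zeta_b=\phi_i(2s_i)-\phi_{i+1}(2s_i).
\]
Subadditivity and stationarity give $\phi_{i+1}(2s_{i+1})\le3\phi_{i+1}(2s_i)$. Hence
\begin{equation}\label{eq:broadcast}
\sum_b\frac{\E\zeta_b}{s_{i(b)}}\le\sum_{i=1}^{i^*}\Big(\frac{\phi_i(2s_i)}{s_i}-\frac{\phi_{i+1}(2s_{i+1})}{s_{i+1}}\Big)\le\frac{\phi_1(2s_1)}{s_1}\le2RF .
\end{equation}

\emph{Step 3: the caches.}
For a time $j$, let $B_i(j)$ be the interval of length $2s_i$ that starts at $s_i\lfloor j/s_i\rfloor$. These intervals are nested and increase with $i$. In the sum below, the conditioning of each term therefore contains the conditioning and the variable $X_b$ of the previous term. It follows that
\[
M_kF\ge H(Z_k)\ge\sum_bI\big(Z_k;X_b\mid X_{<b},Y_{B_{i(b)}(j)}\big).
\]
Apply this once for each session that starts in $[0,s_{i^*})$, with $k$ its owner, $j$ its starting time, and weight $w_k/s_{i^*}$. The expected total weight of receiver $k$ is $w_k/P_k=\lambda_k$. For each $b$, split $[0,s_{i^*})$ into blocks of length $s_{i(b)}$. By stationarity, all blocks make the same expected contribution. Thus
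\begin{equation}\label{eq:cache}
F\sum_k\lambda_kM_k\ge\sum_b\frac{\E Q_b}{s_{i(b)}},\qquad
Q_b=\sum_\pi w_{k(\pi)}\,I\big(Z_{k(\pi)};X_b\mid X_{<b},Y_{[0,2s_{i(b)})}\big),
\end{equation}
where $\pi$ runs over the sessions that start in $[0,s_{i(b)})$, and $k(\pi)$ is the owner of $\pi$.

\emph{Step 4: one layer.}
Fix $b$ and write $i=i(b)$. Call a session in $Q_b$ \emph{useful} if its owner is in $\Uc_b$ and file $n(b)$ has rank at most $i$ in it. The expected sum of the weights $w_{k(\pi)}$ of the useful sessions is $s_i\sum_{k\in\Uc_b}A_{k,n(b),i}$. By \eqref{eq:d}, this is at least $\mu_b=s_i(v_b-3^{-i})$, and
\begin{equation}\label{eq:mu}
s_iv_b(1-1/t)\le\mu_b\le6t .
\end{equation}
Retain each useful session independently with a common probability, chosen so that the total retained weight $S_b$ has mean $\mu_b$.

The number of sessions of receiver $k$ that start in $[0,s_i)$ is $\lfloor s_i/P_k\rfloor$ plus a Bernoulli variable, and is independent of their contents. So $S_b$ is distributed as a sum of independent variables with values in $[0,2]$, and its variance is at most $2\mu_b$. The inequality $(y-c)^+\le y^2/(4c)$, with $y=S_b-\mu_b$ and $c=7t-\mu_b\ge t$, gives
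\begin{equation}\label{eq:trunc}
\E\min\{S_b,7t\}\ge\mu_b\Big(1-\frac1{2t}\Big).
\end{equation}

A retained session $\pi$ of receiver $k$ requests $n(b)$ at a time $j\in[0,2s_i)$ that is determined by the session. Put $e_\pi=e_k(\dbf(j))$. By \eqref{eq:decode}, the chain rule and nonnegativity of mutual information,
\[
I\big(Z_k;X_b\mid X_{<b},Y_{[0,2s_i)}\big)\ge(\ell_bF-\zeta_b)^+-e_\pi\ell_bF .
\]
Since $S_b(\ell_bF-\zeta_b)^++7t\zeta_b\ge\min\{S_b,7t\}\,\ell_bF$, we obtain
\[
Q_b+7t\zeta_b\ge\ell_bF\Big(\min\{S_b,7t\}-\sum_{\pi\text{ retained}}w_{k(\pi)}e_\pi\Big).
\]
Given the process and the retention coins of receiver $k$, the other requests at time $j$ still have their prescribed distribution. The last sum therefore has mean at most $\gamma\mu_b$. By \eqref{eq:mu} and \eqref{eq:trunc},
\[
\frac{\E Q_b+7t\,\E\zeta_b}{s_i}\ge\ell_bv_bF\Big(1-\frac1t\Big)\Big(1-\gamma-\frac1{2t}\Big)\ge\ell_bv_bF\Big(1-\gamma-\frac3{2t}\Big).
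\]
Summing over $b$ and using \eqref{eq:broadcast} and \eqref{eq:cache} proves \eqref{eq:general}.
\end{proof}

Now let $0\le\gamma<1$. Take the numbers of Lemma~\ref{lem:dual} for the cache sizes $\frac{1+\epsilon}{1-\gamma}\Mbf$, and choose $t=\frac{3(1+\epsilon)}{2\epsilon(1-\gamma)}$. The coefficient on the right of \eqref{eq:general} is then $\frac{1-\gamma}{1+\epsilon}$. Dividing by it gives
\begin{equation}\label{eq:final}
\Phi\Big(\frac{1+\epsilon}{1-\gamma}\,\Mbf\Big)\le\frac{21(1+\epsilon)^2}{\epsilon(1-\gamma)^2}\,R .
\end{equation}
By passing to the limit in \eqref{eq:general}, the same conclusion holds for a sequence of schemes that meets the hypotheses with $\gamma+o(1)$ and with expected rate at most $R+o(1)$.

To prove Theorem~\ref{thm:coded}, let $X_b$ be the bits of layer $b$. They are independent of all other layers, so Fano's inequality gives \eqref{eq:decode} with $e_k(\dbf)=o(1)$. Apply \eqref{eq:final} with $\gamma=0$. \hfill$\square$

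\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
Gaussian sources are successively refinable \cite{ec91}: for any finite set of rates, there is one description of $W_n$ whose prefix at each of these rates $\Omega$ attains distortion $\sigma_n^22^{-2\Omega}$ asymptotically. CP-CM makes no errors on any library of bit strings. Applying it to these descriptions gives the upper bound.

For the lower bound, take a sequence of schemes with asymptotic expected rate at most $R$ and bounded average distortion. Let $D_k(\dbf)$ be the mean squared error of receiver $k$ under demand $\dbf$. Pass to a subsequence along which $\E[D_k(\dbf)\mid d_k=n]$ converges whenever $q_{k,n}>0$, and let $D_{k,n}$ be any number larger than the limit. If $q_{k,n}=0$, put $D_{k,n}=\sigma_n^2$. Define
\[
\Omega_{k,n}=\Big(\frac12\log_2\frac{\gamma\sigma_n^2}{D_{k,n}}\Big)^+,\qquad e_k(\dbf)=\frac{\gamma D_k(\dbf)}{D_{k,d_k}} .
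\]
For large $F$, $\E[e_k(\dbf)\mid d_k=n]\le\gamma$ whenever $q_{k,n}>0$.

Let layer $b$ of file $n$ occupy the interval $(\omega^-,\omega^+]$, so that $\ell_b=\omega^+-\omega^-$. Let $X_b$ be $W_n$ plus i.i.d. Gaussian noise of variance $1/\rho_b$, independent of everything else, where
\[
\rho_b=\big(4^{\omega^+}-4^{\omega^-}\big)/\sigma_n^2 .
\]
Given the variables in a past of $b$, the vector $W_n$ is Gaussian with independent components of variance $\sigma_n^24^{-\omega^-}$.

Let $k\in\Uc_b$ and $d_k=n$. The difference between $X_b$ and the reconstruction at receiver $k$ has mean power $D_k(\dbf)+1/\rho_b$. The Gaussian distribution maximizes differential entropy for a given power, so
\[
\frac1FI(X_b;Z_k,Y_\dbf\mid X_\Sc)\ge\frac12\log_2\frac{1+\rho_b\sigma_n^24^{-\omega^-}}{1+\rho_bD_k(\dbf)}\ge\ell_b-\frac{\rho_bD_k(\dbf)}{\ln4}.
\]
Since $0<\omega^+\le\Omega_{k,n}$, we have
\[
\rho_b=\frac{4^{\omega^+}}{\sigma_n^2}\big(1-4^{-\ell_b}\big)\le\frac{\gamma\,\ell_b\ln4}{D_{k,n}} .
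\]
This proves \eqref{eq:decode}, so \eqref{eq:final} holds for these version lengths. Finally, $\gamma\sigma_n^22^{-2\Omega_{k,n}}\le D_{k,n}$. Average this inequality with weights $q_{k,n}/K$, and let each $D_{k,n}$ with $q_{k,n}>0$ decrease to its limit. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
\subsection{The network}
For each level $i\in[L]$, put
\[
f_i=16^{i-L},\qquad g_i=2^L8^i,\qquad r_i=f_i/g_i=2^i\,32^{-L}.
\]
At level $i$, cut $[0,1)$ into \emph{intervals} of length $f_i$, and cut each interval into $g_i$ \emph{slots} of length $r_i$. All lengths are powers of two and $r_L\le f_1$. Hence every slot lies in exactly one interval of each level.

There is one receiver for each interval, so $K=\sum_i16^{L-i}<16^L$. For each level-$i$ slot there is one file, all of whose versions have length $f_i$. A level-$i$ interval contains $2^{i-h}g_i$ slots of level $h$, and their files have total length $g_hf_i$.

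For a level-$i$ receiver $k$, let $\Sc_k$ be the set of files of levels $h\ge i$ whose slots lie in its interval. Then $|\Sc_k|<2g_i$, and the total length of these files is $\Lambda_k=f_i\sum_{h\ge i}g_h\le8^Lf_ig_i$. The receiver requests uniformly from $\Sc_k$, and its cache size is
\[
M_k=\Lambda_k-f_ig_i/3 .
\]

\subsection{A scheme with coded placement}
As in the small-cache schemes of \cite{mn14,cfl16}, we cache sums across files and resolve them with plain pieces. Consider a level-$i$ receiver, and number the $g_i$ level-$i$ files in its interval, which we call its own files. Split own file $n$ into $g_i$ pieces $W_{n,m}$ of $r_iF$ bits.

The receiver stores $W_{n,m}\oplus W_{m,n}$ for all $n<m$. It also stores in full every file of another level whose slot lies in its interval. Since $\sum_{h<i}g_h\le g_i/7$, the normalized memory used is at most
\[
f_i\Big(\frac{g_i}2+\frac{g_i}7+\sum_{h>i}g_h\Big)\le M_k .
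\]

For each level, the sender forms a string of $F$ bits laid out along $[0,1)$. If a receiver of that level requests its own file $m$, the slot of each of its own files $n$ is filled with $W_{n,m}$. Otherwise its interval is filled with zeros. The broadcast is the XOR of the $L$ strings, so its rate is $1$.

A receiver that requests a file of a higher level has it in its cache. Suppose it requests its own file $m$. On its interval, the strings of all other levels consist of pieces of files that it stores, so it cancels them. It obtains $W_{n,m}$ for all $n$, and the cached sums then give $W_{m,n}$ for all $n$. Hence $R^*(\Mbf)\le1$.

\subsection{The bound for uncoded placement}
Each file is a single layer, so we index $v$ by files. For a level-$i$ receiver $k$, set $\lambda_k=1/(3g_i)$. Let $a_{k,n,h}=\lambda_k$ if $n\in\Sc_k$ and $3^h\ge|\Sc_k|$, and let $a_{k,n,h}=0$ otherwise. Put $v_n=\sum_{k:\,n\in\Sc_k}\lambda_k$.

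We check \eqref{eq:dual}. Its second line holds by the definition of $a_{k,n,h}$ and because $\lambda_k\le1/|\Sc_k|$. A file belongs to $\Sc_k$ for at most one receiver of each level, so $v_n\le1$. For the same reason,
\[
v_n-\sum_ka_{k,n,h}\le\sum_{i:\,2g_i>3^h}\frac1{3g_i}\le\frac87\cdot\frac23\cdot3^{-h}<3^{-h}.
\]
For $h=J$ the left side is zero, since $3^J\ge N\ge|\Sc_k|$. The solution is therefore feasible.

If $\epsilon\le8^{-L}/6$, then $\Lambda_k-(1+\epsilon)M_k\ge f_ig_i/6$. Level $i$ has $1/f_i$ receivers, so
\[
\Phi\big((1+\epsilon)\Mbf\big)\ge\sum_k\lambda_k\big(\Lambda_k-(1+\epsilon)M_k\big)\ge\sum_{i=1}^L\frac1{f_i}\cdot\frac{f_i}{18}=\frac L{18}.
\]
Theorem~\ref{thm:uncoded} now gives $\Ru((1+\epsilon)\Mbf)\ge L/432$. \hfill$\square$

\end{document}
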